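# A Short Proof of the Excessive Gap Estimate for an Optimization Problem in VLSI Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Cui and Zhu gave an excessive gap algorithm for minimizing half-perimeter wirelength plus $\lambda$ times a squared distance. Their main theorem is an explicit $O(1/i^2)$ bound on the duality gap after $i$ iterations, with constant $L=m^2/\lambda$ for a circuit with $m$ nets. We prove this bound, for the same algorithm and general strongly convex prox-functions, for every $L\ge 2\Delta/\lambda$, where $\Delta$ is the maximum degree of a cell. This includes their constant whenever $m\ge2$. The proof is one chain of four inequalities. It needs no smoothed objective, no derivative of the dual function, no Lipschitz estimate and no separate argument for the initial point. For the entropy prox-function we also settle the case $m=1$: their bound holds if the net has at least three cells, and can fail if it has two.

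**Keywords** VLSI placement · Nonsmooth convex optimization · Excessive gap technique · Duality gap

## 1 Introduction

Nesterov's smoothing and excessive gap techniques [6, 7] apply to convex functions with an explicit max-structure. When the objective contains a strongly convex term, they reduce the duality gap at the rate $O(1/i^2)$.

Chen, Cui and Zhu [3] applied these techniques to a subproblem in the placement of very large-scale integrated (VLSI) circuits. A circuit is a hypergraph with cells $1,\dots,n$ and nets $e_1,\dots,e_m$. Given a reference placement $c$ and a weight $\lambda>0$, the problem is

$$\min_{x\in X} f(x)=\lambda\|x-c\|_2^2+\sum_{k=1}^m\max_{p,q\in e_k}(x_p-x_q),\qquad X=[0,W]^n. \tag{1.1}$$

Their main result [3, Theorem 4.2] states that the iterates of Algorithm 1 below satisfy

$$f(\bar x^i)-\Phi(\bar u^i)\le \frac{2L}{(i+1)(i+2)\sigma}\sum_{k=1}^m D_k. \tag{1.2}$$

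Here $\Phi$ is the dual function, $\sigma$ and $D_k$ are the convexity parameter and the maxima of the prox-functions, and $L=m^2/\lambda$. In their Section 5 they propose the smaller value $L=\Delta/\lambda$, where $\Delta$ is the largest number of nets containing one cell.

The closest earlier result is due to Zhang, Saha and Vishwanathan [13, Theorem 5], who analyzed the same updates with a shifted step sequence. Both [3] and [13] follow the plan of [7]:

1. Differentiate $\Phi$ and show that its gradient is Lipschitz continuous.
2. Introduce a smoothed objective $f_\mu$ and verify the excessive gap condition $f_\mu(\bar x)\le\Phi(\bar u)$ at the initial point.
3. Use the resulting quadratic bound on $\Phi$ to show that each iteration preserves this condition.

Primal-dual bounds for accelerated methods also appear in [1, 4, 10]. These treat smooth objectives, so applying them to the dual of (1.1) again requires the first step.

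In this paper we prove (1.2) for every $L\ge2\Delta/\lambda$, and hence for $L=m^2/\lambda$ when $m\ge2$. The idea is to postpone the minimization that defines $\Phi$ until the last line. We keep a function $G_i(x,u)$ of both variables and show that every value of $G_i$ is at least some value of $G_{i-1}$. Since $G_{-1}$ is a multiple of the prox-function, all $G_i$ are nonnegative, and (1.2) follows. The first two steps above disappear. What remains uses first-order optimality, the arithmetic-geometric mean inequality and Jensen's inequality.

The ingredients have precedents. Nonnegativity of $G_i$ is a slightly stronger form of Nesterov's condition. Apart from its prox term, $-G_i$ is the sum of the weighted regrets of two players, as in Wang, Abernethy and Levy [11, 12]. Cancelling one player's error against the other's strong convexity is the mechanism of [8, 11]. Those papers bound the two regrets by separate lemmas and then add them, whereas here one induction handles both. Other primal-dual algorithms have been analyzed directly through the Lagrangian [2, 9], and Lemma 3.1 is a step-size inequality of the kind used in [2, 5]. Our contribution is the reduction of the analysis of Algorithm 1 to a single chain of inequalities.

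Some restriction on $m$ is necessary, because the theorem as printed in [3] is false for one net with two cells. For $m=1$ and general prox-functions, we obtain (1.2) with $L$ doubled. For the entropy, which is the prox-function implemented in [3], we recover the printed constant in every case except that of a single two-cell net.

Section 2 fixes the notation. Section 3 introduces the Lagrangian and the only lemma needed for the main theorem, which is proved in Section 4. The last two sections play no part in that proof. Section 5 improves the constant for the entropy, and Section 6 gives the counterexample.

## 2 Notation and Basic Results

Net $e_k$ has $n_k\ge2$ cells. For $w\in\mathbb R^n$ put $\|w\|_{e_k}^2=\sum_{p\in e_k}w_p^2$, so that $\sum_k\|w\|_{e_k}^2\le\Delta\|w\|_2^2$.

Let $A_kx$ be the vector of the $n_k(n_k-1)$ differences $x_p-x_q$, where $p\ne q$ are in $e_k$. Let $Q_k$ be the unit $\ell_1$-ball or the standard simplex in that dimension. Both occur in [3], and our proof covers both.

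A *prox-function* $d_k$ is a continuous convex function on $Q_k$ with minimum $0$ and maximum $D_k$, whose Bregman distance satisfies

$$\xi_k(u_k,v_k):=d_k(u_k)-d_k(v_k)-\langle\nabla d_k(v_k),u_k-v_k\rangle\ge\frac\sigma2\|u_k-v_k\|_1^2 \tag{2.1}$$

for all $u_k\in Q_k$, with $\sigma>0$. Differentiability and (2.1) are required only at points $v_k$ that minimize $d_k$ plus a linear function. We call such points *admissible*. The main example is the entropy

$$d_k(u_k)=\ln\big(n_k(n_k-1)\big)+\sum_l u_{k,l}\ln u_{k,l}$$

on the simplex, for which (2.1) with $\sigma=1$ is Pinsker's inequality.

Write $Q=\prod_kQ_k$, $Ax=(A_1x,\dots,A_mx)$, $d=\sum_kd_k$, $\xi=\sum_k\xi_k$ and $D=\sum_kD_k$.

Suppose that $z$ minimizes $\varphi=\gamma h+(\text{an affine function})$ over a convex set, where $\gamma>0$ and $h$ is differentiable at $z$. The optimality condition $\langle\nabla\varphi(z),y-z\rangle\ge0$, for $y$ in the set, can be written as

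$$\varphi(y)\ge\varphi(z)+\gamma\big[h(y)-h(z)-\langle\nabla h(z),y-z\rangle\big]. \tag{2.2}$$

The bracket is $\xi(y,z)$ for $h=d$, and $\|y-z\|_2^2$ for $h=\|\cdot-c\|_2^2$.

## 3 Objective and Dual Functions

The Lagrangian

$$\mathcal L(x,u)=\lambda\|x-c\|_2^2+\langle Ax,u\rangle$$

is convex in $x$ and affine in $u$. The entries of $A_kx$ come in pairs of opposite sign, so $\langle A_kx,\cdot\rangle$ has maximum $\max_{p,q\in e_k}(x_p-x_q)$ on $Q_k$. The objective and dual functions are therefore

$$f(x)=\max_{u\in Q}\mathcal L(x,u),\qquad \Phi(u)=\min_{x\in X}\mathcal L(x,u).$$

Fix $L>0$ and put $\mu_0=L/\sigma$.

**Lemma 3.1** *If $L\ge2\Delta/\lambda$, then for all $w\in\mathbb R^n$, $u\in Q$ and admissible $v\in Q$,*

$$\langle Aw,u-v\rangle\le\frac\lambda2\|w\|_2^2+\mu_0\,\xi(u,v). \tag{3.1}$$

*Proof* Each entry of $A_kw$ has absolute value at most $\sqrt2\,\|w\|_{e_k}$. By the arithmetic-geometric mean inequality and (2.1),

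$$\langle A_kw,u_k-v_k\rangle\le\sqrt2\,\|w\|_{e_k}\|u_k-v_k\|_1\le\frac1L\|w\|_{e_k}^2+\mu_0\,\xi_k(u_k,v_k). \tag{3.2}$$

Sum over $k$ and use $\Delta/L\le\lambda/2$. ∎

## 4 Algorithm

The algorithm of [3] uses three maps, the last two of which split over the nets:

$$x^*(u)=\operatorname*{argmin}_{x\in X}\mathcal L(x,u),\qquad u_\mu(x)=\operatorname*{argmax}_{u\in Q}\{\langle Ax,u\rangle-\mu d(u)\},$$

$$V_\mu(v,g)=\operatorname*{argmax}_{u\in Q}\{\langle g,u\rangle-\mu\xi(u,v)\}.$$

We label each iteration by the point it produces and omit the stopping test, which does not affect the iterates.

**Algorithm 1** Set $v^0=\operatorname{argmin}_Q d$, $\ \bar x^0=x^0=x^*(v^0)$ and $\bar u^0=u^0=V_{\mu_0}(v^0,Ax^0)$. For $i=1,2,\dots$, put $\tau=2/(i+2)$ and compute:

1. $v^i=u_{\mu_{i-1}}(\bar x^{i-1})$;
2. $x^i=x^*\big((1-\tau)\bar u^{i-1}+\tau v^i\big)$;
3. $u^i=V_{\mu_{i-1}}\big(v^i,\frac{\tau}{1-\tau}Ax^i\big)$;
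4. $\bar x^i=(1-\tau)\bar x^{i-1}+\tau x^i$, $\ \bar u^i=(1-\tau)\bar u^{i-1}+\tau u^i$, $\ \mu_i=(1-\tau)\mu_{i-1}$.

**Theorem 4.1** *If $L\ge2\Delta/\lambda$, then (1.2) holds for all $i\ge0$. In particular, it holds for $L=m^2/\lambda$ whenever $m\ge2$.*

*Proof* Put $a_i=i+1$ and $S_i=a_0+\dots+a_i=(i+1)(i+2)/2$. Then $\tau=a_i/S_i$ and $1-\tau=S_{i-1}/S_i$, so Step 4 gives

$$\mu_i=\frac{\mu_0}{S_i},\qquad S_i\bar x^i=\sum_{j=0}^ia_jx^j,\qquad S_i\bar u^i=\sum_{j=0}^ia_ju^j.$$

For $i\ge-1$, define on $X\times Q$

$$G_i(x,u)=\mu_0d(u)+\sum_{j=0}^ia_j\big[\mathcal L(x,u^j)-\mathcal L(x^j,u)\big].$$

Multiply the objectives in Steps 1, 2 and 3 by $S_{i-1}$, $S_i$ and $S_{i-1}$, respectively. The three steps become:

- **(a)** for any $x$, the point $v^i$ minimizes $G_{i-1}(x,\cdot)$, which is $\mu_0d$ plus an affine function;
- **(b)** $x^i$ minimizes $G_{i-1}(\cdot,v^i)+a_i\mathcal L(\cdot,v^i)$, which is $\lambda S_i\|\cdot-c\|_2^2$ plus an affine function;
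- **(c)** $u^i$ minimizes $\mu_0\xi(\cdot,v^i)-a_i\mathcal L(x^i,\cdot)$.

For $i=0$, these statements are exactly the initialization.

Use (a) and (b) in the form (2.2). For all $i\ge0$, $x\in X$ and $u\in Q$,

$$
\begin{aligned}
G_i(x,u)&=G_{i-1}(x,u)+a_i\mathcal L(x,u^i)-a_i\mathcal L(x^i,u)\\
\text{(by (a))}\quad&\ge G_{i-1}(x,v^i)+a_i\mathcal L(x,u^i)+\mu_0\xi(u,v^i)-a_i\mathcal L(x^i,u)\\
\text{(by (c))}\quad&\ge G_{i-1}(x,v^i)+a_i\mathcal L(x,u^i)+\mu_0\xi(u^i,v^i)-a_i\mathcal L(x^i,u^i)\\
\text{(by (b))}\quad&\ge G_{i-1}(x^i,v^i)+\lambda S_i\|x^i-x\|_2^2+\mu_0\xi(u^i,v^i)-a_i\langle A(x^i-x),u^i-v^i\rangle\\
\text{(by (3.1))}\quad&\ge G_{i-1}(x^i,v^i).
\end{aligned}
$$

In the last step we took $w=a_i(x^i-x)$ and used $a_i^2\le2S_i$.

Since $G_{-1}=\mu_0d\ge0$, every $G_i$ is nonnegative. Jensen's inequality now gives

$$0\le G_i(x,u)\le\mu_0D+S_i\big[\mathcal L(x,\bar u^i)-\mathcal L(\bar x^i,u)\big].$$

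Minimizing over $x$ and $u$ yields $f(\bar x^i)-\Phi(\bar u^i)\le\mu_0D/S_i$, which is (1.2). Finally, $m^2\ge2m\ge2\Delta$ when $m\ge2$. ∎

*Remark 4.2* The induction in [3, Theorem 4.1] requires $\tau^2/(1-\tau)\le\mu_{i-1}\sigma/L$. For Algorithm 1 this reads $4/(i(i+2))\le2/(i(i+1))$, which fails for every $i\ge1$. That argument thus needs $L$ to be twice a Lipschitz constant of $\nabla\Phi$. Section 6 shows that this factor cannot simply be dropped.

## 5 Speeding Up the Convergence

In this section and the next, $d_k$ is the entropy, so $\sigma=1$ and $\mu_0=L$. Solving (a) and (c) gives, componentwise,

$$v^i_k\propto\exp\Big(\frac1{\mu_0}A_k\sum_{j<i}a_jx^j\Big),\qquad u^i_k\propto v^i_k\exp\Big(\frac{a_i}{\mu_0}A_kx^i\Big),\qquad\text{hence}\quad u^i=v^{i+1}. \tag{5.1}$$

This is the familiar coincidence of mirror descent and dual averaging for the entropy. One of the two dual subproblems in each iteration can therefore be skipped.

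The proof of Theorem 4.1 uses the lower bound on $L$ only through (3.1) with $v=v^i$. At these points the constant can be halved on nets with at least three cells.

**Lemma 5.1** *For $r\ge3$, the function $H(s)=\ln\sum_{p\ne q}e^{s_p-s_q}$ on $\mathbb R^r$ satisfies $\nabla^2H\preceq I$.*

*Proof* Let $\pi_p\propto e^{s_p}$ and $\rho_p\propto e^{-s_p}$ be probability vectors. The product $\theta=\pi_p\rho_p$ does not depend on $p$, and $\theta\le r^{-2}$ by the Cauchy-Schwarz inequality.

The number $\langle\nabla^2H(s)h,h\rangle$ is the variance of $h_p-h_q$ when $(p,q)$ is drawn from $\pi\otimes\rho$ conditioned on $p\ne q$. This event has probability $1-r\theta$, so

$$(1-r\theta)\langle\nabla^2H(s)h,h\rangle\le\operatorname{Var}_\pi h+\operatorname{Var}_\rho h=\sum_{p<q}\omega_{pq}(h_p-h_q)^2,$$

where $\omega_{pq}=\pi_p\pi_q+\rho_p\rho_q$. It suffices to bound the last sum by $(1-r\theta)\|h\|_2^2$.

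Let $r\ge4$. With $t=\pi_p+\rho_p$, we have $\sum_{q\ne p}\omega_{pq}=t-t^2+2\theta\le\frac14+2\theta$. The sum is thus at most $(\frac12+4\theta)\|h\|_2^2$. This suffices because $(r+4)\theta\le\frac12$.

Let $r=3$. Then $\pi_1\pi_2=\rho_3(\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3)\le\rho_3/3$, and likewise $\rho_1\rho_2\le\pi_3/3$. Also,

$$(1-\pi_3)(1-\rho_3)=(\pi_1+\pi_2)(\rho_1+\rho_2)\ge4\theta.$$

Hence $3\omega_{12}\le\pi_3+\rho_3\le1-3\theta$, and the same bound holds for the other pairs. The claim follows from $\sum_{p<q}(h_p-h_q)^2\le3\|h\|_2^2$. ∎

**Theorem 5.2** *Let $\Delta'$ be the maximum degree of a cell when two-cell nets are counted twice. For the entropy, (1.2) holds whenever $L\ge\Delta'/\lambda$. In particular, it holds for $L=\Delta/\lambda$ if every net has at least three cells, and so for $L=m^2/\lambda$ if $m=1$ and $n_1\ge3$.*

*Proof* Let $v=v^i$, and consider a net with $n_k\ge3$. By (5.1), $v_k\propto\exp(A_ks)$ for some $s$. Put $h=w/L$, and let $H$ act on the coordinates in $e_k$. Gibbs' inequality $\langle g,u_k\rangle-\xi_k(u_k,v_k)\le\ln\langle v_k,e^g\rangle$ and Lemma 5.1 give

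$$\langle A_kh,u_k-v_k\rangle-\xi_k(u_k,v_k)\le H(s+h)-H(s)-\langle\nabla H(s),h\rangle\le\tfrac12\|h\|_{e_k}^2.$$

Multiplying by $L$, we find that the outer inequality in (3.2) holds for this net with $1/(2L)$ in place of $1/L$. Use (3.2) unchanged for two-cell nets. Summing over all nets gives (3.1), so the proof of Theorem 4.1 applies. ∎

## 6 A Counterexample

**Proposition 6.1** *Take one net with two cells, $\lambda=1$, $X=[0,2]^2$ and $c=(1+b/2,\,1-b/2)$ with $b=0.01$. Run Algorithm 1 with the entropy and $L=m^2/\lambda=1$. Then (1.2) fails for some $i$.*

*Proof* Put $t(x)=x_1-x_2$, and let $z(u)$ be the difference of the two entries of $u$, so that $\langle Ax,u\rangle=t(x)z(u)$. The point $c-\frac12z(u)(1,-1)$ lies in $X$ and therefore equals $x^*(u)$. Hence $t(x^*(u))=b-z(u)$.

Let $s_i=S_i\,t(\bar x^i)$ and $\zeta_i=\tanh s_i-b$. By (5.1), $z(u^i)=z(v^{i+1})=\tanh s_i$. We have $s_0=b$, and Step 2 gives, for $i\ge1$,

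$$\frac{i+2}{2}(s_i-s_{i-1})=S_i\,t(x^i)=-\sum_{j<i}(j+1)\zeta_j-(i+1)\zeta_{i-1}. \tag{6.1}$$

Suppose that (1.2) holds for all $i$. Its right side is $(\ln2)/S_i$. Moreover, $\Phi\le f(1,1)=b^2/2$, and

$$f(x)\ge|t(x)|+\tfrac12(t(x)-b)^2\ge(1-b)|t(x)|+b^2/2.$$

It follows that $|s_i|\le(\ln2)/0.99<0.701$.

Let $\beta=\operatorname{artanh}b>b$. The identity $\tanh s-\tanh\beta=\sinh(s-\beta)/(\cosh s\cosh\beta)$ shows that

$$\zeta_i=\kappa_i(s_i-\beta)\qquad\text{with}\qquad\kappa_i\ge\frac1{\cosh s_i\cosh\beta}>0.79.$$

Put $y_i=(-1)^i(\beta-s_i)$. Then $y_0>0$, and (6.1) with $i=1$ gives $y_1=(2\kappa_0-1)y_0>0$. Subtracting consecutive instances of (6.1) gives, for $i\ge1$,

$$(i+3)y_{i+1}=\big[(4i+6)\kappa_i-2i-5\big]y_i+\big[(2i+2)\kappa_{i-1}-i-2\big]y_{i-1}.$$

The two brackets exceed $1.16i-0.26$ and $0.58i-0.42$, respectively, so both are positive. Thus every $y_i$ is positive, and

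$$\frac{y_{i+1}}{y_i}\ge\frac{1.16i-0.26}{i+3}\longrightarrow1.16.$$

Hence $y_i\to\infty$, contradicting $|s_i|<0.701$. ∎

Finally, take $m$ disjoint copies of this circuit and keep $L=1=\Delta/\lambda$. The algorithm runs independently on the copies, and both sides of (1.2) are multiplied by $m$. So for no value of $m$ can the hypothesis $L\ge2\Delta/\lambda$ of Theorem 4.1 be weakened to $L\ge\Delta/\lambda$.
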